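# From Traps to Optima: An Arrhenius Law and Polynomial-Time Annealing for Neural Reinforcement Learning in Continuous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a wide neural policy, trained by policy gradient with white-noise exploration, takes to find the global optimum of a nonconvex continuous control problem. The environment is a fully actuated nonlinear system of any dimension with a single start state. At a fixed exploration variance $\varepsilon$, the worst-case learning time is $\exp((H_*+o(1))/\varepsilon)$. The constant $H_*$ is a barrier height of the noiseless control problem and does not depend on the network. We also identify the entire worst-case learning curve on this time scale. We then show that lowering the exploration noise gradually removes the barrier: the same gradient method reaches an $O(\varepsilon)$-optimal policy with width and number of episodes polynomial in $1/\varepsilon$. Neither result assumes coverage of the state space, a projection step, or bounds on the iterates. Both rest on a description of the state distribution during training. When the gradient is small, trajectories follow a Gibbs measure restricted to the region that the agent visits.

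## 1 Introduction

A reinforcement learning (RL) agent in a continuous environment usually explores by adding Gaussian noise to the output of a neural network. It then improves the network along the trajectories that it has seen. The policy therefore determines its own training data, and an agent that settles on a mediocre behavior may almost never see a better one.

Tiwari, Kotwal and Konidaris (2026) model this loop with two clocks, environment time and gradient time. They combine white-noise exploration with linearized two-layer networks and study how the state changes in one gradient step. They leave convergence and higher dimensions open. We study what happens over long gradient times. Does the agent find the best behavior, how long does this take, and how should it explore?

Global convergence bounds for policy gradient generally depend on how well the current state distribution covers the optimal one (Agarwal et al., 2021; Bhandari and Russo, 2024). With one start state and exploration variance $\varepsilon$, the mismatch is typically exponential in $1/\varepsilon$, even for a convex problem. Such bounds cannot separate easy problems from hard ones.

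We prove two results.

1. **Fixed exploration obeys an Arrhenius law.** By gradient time $e^{h/\varepsilon}$, the agent's cost is at most that of a trap of depth about $h$. Conversely, every deeper trap can hold the agent for that long. Traps and their depths are defined from the noiseless problem alone.
2. **Annealed exploration takes polynomial time.** If the noise is lowered slightly whenever the gradient becomes small, the agent finds the global optimum, however deep the traps are.

Simulated annealing obeys a law like the first, but it must cool logarithmically slowly (Hajek, 1988). The second result shows that feedback policies escape this restriction.

## 2 Continuous-Time Reinforcement Learning

The state space $\mathbb T$ is a flat torus of dimension $d$ and arbitrary size. Fix a horizon $T$, a start state $s_0$, a smooth drift $g(s)$, a smooth running cost $c(t,s)$ and a smooth terminal cost $\Phi(s)$. Costs are negative rewards, and no convexity is assumed.

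An episode has $N$ ticks $t_k=k\Delta t$, where $\Delta t=T/N$. The agent perturbs each action by $\mathcal N(0,\varepsilon I/\Delta t)$, so that
$$
s_{k+1}=s_k+(g(s_k)+a_k)\Delta t+\sqrt{\varepsilon\Delta t}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I). \tag{1}
$$
This is the exploration scheme of Tiwari et al. (2026), scaled by $\sqrt\varepsilon$, for a deterministic environment with identity control matrix.

The action is $a_k=\varphi(F(t_k,s_k))$, where $F$ is the network output and $\varphi(F)=u(|F|)F/|F|$ is a soft saturation. We assume that $u$ is smooth, $0<u'\le1$, $u(r)=r$ on $[0,A]$, and $u'(r)$ is a constant multiple of $r^{-5/2}$ for large $r$. The linear range satisfies
$$
A>A_0:=e^{T\|Dg\|_\infty}\big(T\|\nabla_s c\|_\infty+\|\nabla\Phi\|_\infty\big).
$$
The cost of effort $\ell$ is defined on the range of $\varphi$ by $\ell(0)=0$ and $\nabla\ell=\varphi^{-1}$. It is bounded and $1$-strongly convex, and $\ell(a)\ge|a|^2/2$ with equality for $|a|\le A$. The agent minimizes
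$$
J_\varepsilon(F)=\mathbb E\Big[\sum_{k<N}\ell(a_k)\Delta t+\mathcal C\Big],\qquad 
\mathcal C=\sum_{k<N}c(t_k,s_k)\Delta t+\Phi(s_N).
$$

## 3 Linearized Two-Layer Neural Networks

The outputs of a linearized network form the reproducing kernel Hilbert space $(\mathbb H,\|\cdot\|)$ of its tangent kernel $K$. We use only two properties. For some $C$ and $\nu$,
$$
\|F\|_\infty\le C\|F\|\quad\text{for }F\in\mathbb H,\qquad \|F\|\le C\|F\|_{C^\nu}\quad\text{for smooth }F. \tag{2}
$$

Both hold for the infinitely wide two-layer ReLU network. Encode $(t,s)$ by $t$, the sines and cosines of $s$, and a constant, and normalize. This embeds $[0,T]\times\mathbb T$ in an open hemisphere, so smooth functions extend to even smooth functions on the sphere. On even spherical harmonics, the eigenvalues of $K$ are positive and decay polynomially (Bietti and Mairal, 2019, Proposition 5). Hence every smooth $F$ can be written as
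$$
F=\int K(\cdot,y)\mu_F(y)\,dy,\qquad \|\mu_F\|_{L^1}\le C\|F\|_{C^\nu}. \tag{3}
$$
Since $K$ is bounded, (2) follows.

Write $F_k=F(t_k,s_k)$ and let $W$ be the parameters. One episode gives the usual unbiased, model-free estimate of the gradient:
$$
\sum_{k<N}(\nabla_WF_k)^\top D\varphi(F_k)\Big[F_k\Delta t+\sqrt{\Delta t/\varepsilon}\,\big(\text{cost after tick }k-\text{baseline}_k(s_k)\big)\xi_k\Big]. \tag{4}
$$
Any bounded critic may serve as the baseline. With a vanishing learning rate, the policy evolves in gradient time $\tau$ by
$$
\dot F_\tau=-\nabla J_\varepsilon(F_\tau). \tag{5}
$$
The maps $\varphi$ and $\ell\circ\varphi$ have bounded derivatives. Differentiating the Gaussian transition densities shows that $\nabla J_\varepsilon$ is Lipschitz, with a constant polynomial in $N$ and $1/\varepsilon$. The flow therefore exists for all time.

## 4 Traps of the Noiseless Problem

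For a path $\omega:[0,T]\to\mathbb T$ with $\omega_0=s_0$, let
$$
S(\omega)=\int_0^T\Big(\tfrac12|\dot\omega_t-g(\omega_t)|^2+c(t,\omega_t)\Big)dt+\Phi(\omega_T),\qquad S^*=\min S.
$$
Paths carry the uniform topology, in which the sublevel sets of $S$ are compact. By Pontryagin's principle, a local minimizer has a smooth control bounded by $A_0$, so the saturation does not affect it.

**Definition 4.1.** Let $D\subset[0,T]\times\mathbb T$ be relatively open and let $L\in\mathbb R$. The pair $(D,L)$ is a *trap* if
$$
\mathcal T=\{\omega:\ S(\omega)\le L,\ (t,\omega_t)\in D\text{ for all }t\}
$$
is nonempty and closed. Its *floor* is $m=\min_{\mathcal T}S$ and its *depth* is $L-m$.

In words, a path inside $D$ cannot approach the boundary of $D$ without costing more than $L$. For $h>0$, define
$$
\Lambda(h)=\sup\{\text{floors of traps of depth at least }h\},\qquad H_*=\sup\{h:\Lambda(h)>S^*\},
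$$
with $\sup\emptyset=0$. The function $\Lambda$ is nonincreasing. Taking $D$ to be the whole space shows that $\Lambda\ge S^*$. We write $\Lambda(h-)$ for its left limit.

## 5 Main Results: Learning Time at Fixed and Annealed Exploration

**Theorem 5.1 (Arrhenius law).** Fix $q\ge5$ and $h>0$. Let $N=\lceil\varepsilon^{-q}\rceil$, and run (5) until $\tau=e^{h/\varepsilon}$. As $\varepsilon\to0$, the following hold.

**(a)** If $\log(1+\|F_0\|)=o(1/\varepsilon)$, then $\limsup J_\varepsilon(F_\tau)\le\Lambda(h-)$.

**(b)** For every trap with floor $m$ and depth greater than $h$, there are initial policies with $\|F_0\|\le N^{b_0}$ for which $J_\varepsilon(F_\tau)\to m$. The exponent $b_0$ does not depend on the trap.

**(c)** Fix $b\ge b_0$. Let $\tau_\varepsilon(\delta)$ be the supremum, over $\|F_0\|\le N^b$, of the time needed to reach $J_\varepsilon\le S^*+\delta$. Then
$$
\lim_{\delta\downarrow0}\liminf_{\varepsilon\to0}\varepsilon\log(1+\tau_\varepsilon(\delta))
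=\lim_{\delta\downarrow0}\limsup_{\varepsilon\to0}\varepsilon\log(1+\tau_\varepsilon(\delta))=H_*.
$$

In particular, the worst-case cost at time $e^{h/\varepsilon}$ converges to $\Lambda(h)$ at every continuity point of $\Lambda$.

The second result changes only the amplitude of the noise.

> **Algorithm 1 (annealed exploration).** The inputs are a target $\varepsilon$ and exponents $q,q'$. Set $N=\lceil\varepsilon^{-q}\rceil$ and $j_*=\lceil\sqrt N\rceil$. For $j=0,\dots,j_*$:
> 1. Set the exploration variance to $\varepsilon_j=1-j(1-\varepsilon)/j_*$.
> 2. Starting from the current policy, run (5) at this variance until $\|\nabla J_{\varepsilon_j}\|\le N^{-q'}$.

**Theorem 5.2 (polynomial-time annealing).** There are constants $q$ and $C$ with the following property. For every $b$ there is $q'$ such that, for all small $\varepsilon$ and all $\|F_0\|\le N^b$, Algorithm 1 stops within total gradient time $N^{2q'+1}$ and returns a policy with
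$$
J_\varepsilon(F)\le S^*+C\varepsilon.
$$

**Corollary 5.3 (finite width and finitely many episodes).** Use a linearized two-layer ReLU network with Gaussian weights and zero initial output. Replace the flow in Algorithm 1 by gradient steps based on batch averages of (4). With width and total number of episodes polynomial in $1/\varepsilon$, the output satisfies $J_\varepsilon(F)\le S^*+C\varepsilon$ with probability at least $1-\varepsilon$.

The degrees of these polynomials depend on the environment, including its dimension, and on the kernel.

### 5.1 Proof Sketch and Interpretation

Let $\mathcal E$ be the expected improvement available from greedy one-step changes of action. Gaussian transitions make the greedy policy smooth, so a small gradient forces $\mathcal E$ to be small (Appendices A and B). When $\mathcal E$ is small, the trajectory law is nearly proportional to $e^{-S/\varepsilon}$ throughout the region that the agent visits (Appendix C).

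It follows that a cheap path inside this region is likely. It therefore cannot approach the edge of the region, where states are unlikely. If $\mathcal E\le e^{-h/\varepsilon}$, the region is a trap of depth about $h$.

The usual descent argument reaches such a policy only in time about $e^{2h/\varepsilon}$, even if the weights stay bounded. To obtain the sharp exponent, we show that the costs of all policies with $\mathcal E\le\eta$ lie in a set of measure $\eta e^{o(1/\varepsilon)}$. The same estimate bounds the length of the gradient path, and hence the weights (Appendix D).

For annealing, we track the Gibbs mass that the policy misses. Gradient descent can only reduce it. A transport argument shows that cooling from variance $\sigma$ to $\sigma'$ multiplies it by at most $(\sigma/\sigma')^C$, up to a small error (Appendix E). These factors telescope to a polynomial. The agent learns all relevant behaviors while the noise is large, and afterwards only has to reweight them.

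## 6 Examples

**When the barrier is present.** The set $\mathcal T$ is open and closed in $\{S\le L\}$, so a path attaining the floor is a local minimizer. Every continuous deformation of it to a cheaper path must pass above $L$. Thus $H_*$ is at most the largest mountain-pass barrier of $S$.

If every local minimizer is global, then $H_*=0$ and learning is subexponential, despite the exponential distribution mismatch. If some strict local minimizer is not global, a thin tube around it gives a trap of positive depth, and $H_*>0$.

**A double well.** Take $g=c=0$ and put $U(x)=|x-s_0|^2/(2T)+\Phi(x)$. Suppose that $U$ has exactly two local minima, of different heights, and that its sublevel sets up to the pass do not wrap around the torus. Then $H_*$ is the height of the pass above the worse minimum. Straight paths give the upper bound. Restricting only the terminal state gives traps that approach it.

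**Sparse reward from the zero policy.** Suppose that $c,\Phi\le0$ vanish outside a closed goal region. Let $H_0>0$ be the least quadratic effort needed to reach that region. The last step in the proof of Theorem 5.1(b) applies with $F^\circ=0$. Starting from zero output, the cost is therefore still $o(1)$ at time $e^{h/\varepsilon}$ for every $h<H_0$, even when $S^*<0$. Algorithm 1 reaches $S^*+O(\varepsilon)$ from the same start in polynomial time.

## 7 Related Work

The performance difference identity is due to Kakade and Langford (2002). Using a greedy policy as a descent direction follows Bhandari and Russo (2024). Agarwal et al. (2021) and Wang et al. (2019) give global guarantees that depend on distribution mismatch and approximation quality. Li et al. (2021) construct finite environments in which softmax policy gradient is exponentially slow. Theorem 5.1 identifies the exponent for every environment in our class.

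In continuous time, Zhou and Lu (2024) prove linear convergence of an $L^2$ actor-critic flow with fixed noise, a uniform start distribution and assumed bounds on the iterates. Hernandez et al. (2026) treat parametrized updates with critic and regression errors. Cohen et al. (2025) characterize the fixed points of a wide actor-critic limit. Sethi, Šiška and Zhang (2024) anneal an entropy penalty in policy mirror descent. Bolland, Louppe and Ernst (2023) interpret exploration noise as a continuation method. To our knowledge, earlier work gives neither the sharp small-noise exponent nor a polynomial guarantee as the only source of noise vanishes.

The relation between quadratic effort and Gibbs measures on paths is classical (Fleming, 1978; Kappen, 2005). We use a local version for policies that are only nearly stationary. Critical depths come from simulated annealing (Hajek, 1988; Holley, Kusuoka and Stroock, 1989). Bounding the set of nearly critical values is in the spirit of Yomdin (1983). Controlling the growth of a mode's mass under cooling resembles the persistence condition for tempering (Woodard, Schmidler and Huber, 2009).

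## 8 Discussion

At fixed noise, the control landscape sets the exponential learning time, and the network affects only lower-order factors. Changing the exploration schedule makes the same method polynomial.

The results assume full actuation, a compact state space and the soft saturation of Section 2. They concern linearized networks whose kernels satisfy (2), which excludes infinitely smooth kernels such as that of a tanh network with Gaussian weights. The critic enters only as a baseline. The general lower bound is a worst case over initial policies. Underactuated systems, bootstrapped critics and the sharp number of episodes at fixed noise remain open.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. *Operations Research*, 2024.
- A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.
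- A. Bolland, G. Louppe, D. Ernst. Policy gradient algorithms implicitly optimize by continuation. *TMLR*, 2023.
- S. Cohen, J. Hebner, D. Jiang, J. Sirignano. Neural actor-critic methods for Hamilton–Jacobi–Bellman PDEs. arXiv:2507.06428, 2025.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- W. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.*, 1978.
- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.
- M. Hernandez, X. Qing, M. Zhou, Y. Zhu. Continuous-time policy gradient from discrete data. arXiv:2610.28580, 2026.
- R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- H. Kappen. Linear theory for control of nonlinear stochastic systems. *Phys. Rev. Lett.*, 2005.
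- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.
- D. Sethi, D. Šiška, Y. Zhang. Entropy annealing for policy mirror descent in continuous time and space. Preprint, 2024.
- S. Tiwari, T. Kotwal, G. Konidaris. From ticks to flows: Dynamics of neural reinforcement learning in continuous environments. arXiv:2606.04275, 2026.
- L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods. arXiv:1909.01150, 2019.
- D. Woodard, S. Schmidler, M. Huber. Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab.*, 2009.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- M. Zhou, J. Lu. Solving time-continuous stochastic optimal control problems. arXiv:2402.17208, 2024.

## Appendix A. Smoothness of Values and State Densities

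Throughout, $0<\varepsilon\le1$, $N\ge\varepsilon^{-5}$, and $N$ exceeds a sufficiently large constant. Constants $C$ may change from line to line. They do not depend on $\varepsilon$, $N$ or the policy. We drop the subscript $\varepsilon$ when it is clear.

Write $a_k(x)=\varphi(F(t_k,x))$ and $y_k(x)=x+(g(x)+a_k(x))\Delta t$. Let $P$ be convolution with $\mathcal N(0,\varepsilon\Delta tI)$. Let $V_k$ be the cost-to-go of the policy and put $\bar V_k=PV_k$. Then $|V_k|\le C$, $V_N=\Phi$ and
$$
V_k=(\ell(a_k)+c(t_k,\cdot))\Delta t+\bar V_{k+1}\circ y_k. \tag{6}
$$

**Lemma A.1.** For every measurable policy,
$$
\|\nabla\bar V_k\|_\infty\le\frac C\varepsilon,\qquad
\|\nabla^2\bar V_k\|_\infty\le\frac{C\log N}{\varepsilon^2},\qquad
\|\nabla\partial_\varepsilon\bar V_k\|_\infty\le\frac{C\log N}{\varepsilon^3}.
$$
The derivative in $\varepsilon$ holds $F$ and $N$ fixed. Also $\|\bar V_k\|_{C^i}\le C_iN^i$ for each $i$.

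*Proof.* We use $\|\nabla^iP^jf\|_\infty\le C_i(\varepsilon j\Delta t)^{-i/2}\|f\|_\infty$, which gives the last claim at once.

Let $M=\max_k\|\nabla\bar V_k\|_\infty$. By (6), $V_k=\bar V_{k+1}+f_k$ with $|f_k|\le C\Delta t(1+M)$. Hence
$$
\bar V_k=P^{n+1}V_{k+n}+\sum_{j<n}P^{j+1}f_{k+j}.
$$
Take $n=\min(N-k,\lfloor\alpha\varepsilon/\Delta t\rfloor)$ for a small constant $\alpha$. The $i$th derivative of the first term is at most $C_\alpha\varepsilon^{-i}$ for $i\le3$. When $k+n=N$, this uses the smoothness of $\Phi$. The gradient of the sum is at most $C\sqrt\alpha(1+M)$, so $M\le C/\varepsilon$.

The second derivative of the sum is at most $C\varepsilon^{-2}\sum_{j\le N}1/j$. Its third derivative is at most $C\varepsilon^{-5/2}\Delta t^{-1/2}$, so $\Delta t\|\nabla^3\bar V_k\|_\infty\le C$.

The function $U_k=\partial_\varepsilon\bar V_k$ satisfies
$$
U_k=P(U_{k+1}\circ y_k)+\tfrac12\Delta t\operatorname{tr}\nabla^2\bar V_k,
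$$
without the first term when $k=N$. Thus $|U_k|\le C\varepsilon^{-2}\log N$. Let $M'=\max_k\|\nabla U_k\|_\infty$. Expanding over $n$ steps as before, and using the third-derivative bound for the one unsmoothed term, gives $M'\le C_\alpha\varepsilon^{-3}\log N+C\sqrt\alpha M'$. ∎

Let $\rho_k$ be the density of $s_k$ for $k\ge1$, and put $I_\varepsilon(t_k,x)=-\varepsilon\log\rho_k(x)$.

**Lemma A.2.** The following hold uniformly over policies.

**(i)** The transition density $\mathsf p(x,y)$ over a time $r=n\Delta t>0$ satisfies, with $\varrho=\operatorname{dist}(x,y)$,
$$
\big|\varepsilon\log\mathsf p(x,y)+\varrho^2/(2r)\big|\le C(\varrho+r+\varepsilon\log N).
$$

**(ii)** If $\operatorname{dist}(x,x')^2\le\varepsilon\min(t_k,\varepsilon)$, then $\rho_k(x')\ge N^{-C}\rho_k(x)^2$.

**(iii)** Fix $t_*>0$. As $\varepsilon\log N\to0$, the functions $I_\varepsilon$ are bounded and asymptotically equicontinuous on $\{t\ge t_*\}$.

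*Proof.* (i) Lift the chain to $\mathbb R^d$ and write $b_i$ for its bounded drift. The transition density is the driftless Gaussian density multiplied by $\mathbb Ee^{X/\varepsilon}$. Here the expectation is over the Gaussian bridge from $x$ to $y$, and
$$
X=\sum_i\Big(b_i\cdot(s_{i+1}-s_i)-\tfrac12|b_i|^2\Delta t\Big).
$$
The conditional mean of the $i$th bridge increment is $(y-x)/n+\zeta_i$, where $\zeta_i$ is centered Gaussian with covariance at most $\varepsilon\Delta t\,I/(n-i)$. Both $\sum|\zeta_i|$ and the martingale part of $X$ have sub-Gaussian norm at most $C\sqrt{\varepsilon r}$. Hence
$$
\mathbb Ee^{\pm X/\varepsilon}\le Ce^{C(|x-y|+r)/\varepsilon}.
$$
Since $\mathbb Ee^{X/\varepsilon}\,\mathbb Ee^{-X/\varepsilon}\ge1$, this bounds the multiplier on both sides. Summing over the lifts of $y$ proves (i).

(ii) Condition on the state $z$ at time $t_k-r$, where $r$ is a multiple of $\Delta t$ with $r\le\min(t_k,\varepsilon)\le2r$. With $w=\operatorname{dist}(z,x)/\sqrt{\varepsilon r}$, part (i) gives $-\log\mathsf p(z,x)=w^2/2+O(w+\log N)$. Replacing $x$ by $x'$ changes $w$ by $O(1)$. So $\mathsf p(z,x')\ge N^{-C}\mathsf p(z,x)^2$, and Jensen's inequality finishes the proof.

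(iii) Part (i) bounds $I_\varepsilon$ by a constant depending on $t_*$. Take $(t,y)$ and $(t',y')$ within $r^2$ of each other, for a small fixed $r$. Condition on the state $z$ at the tick nearest $t-r$. For a large enough constant $C$, states with $\operatorname{dist}(z,y)>C\sqrt r$ contribute a negligible fraction of either density. For the other states, the two values of $\varepsilon\log\mathsf p$ differ by $O(\sqrt r)+o(1)$. ∎

## Appendix B. The Gradient Controls the Greedy Improvement

Put $p_k=\nabla\bar V_{k+1}\circ y_k$ and $G_k=F(t_k,\cdot)+p_k$. Differentiating (6) gives
$$
\langle\nabla J(F),f\rangle=\sum_{k<N}\Delta t\,\mathbb E\big[G_k(s_k)^\top D\varphi(F_k)f(t_k,s_k)\big]. \tag{7}
$$
Let $\kappa=\Delta t\max_k\|\nabla^2\bar V_k\|_\infty$. By Lemma A.1, $\kappa\varepsilon^{-5/4}\to0$ uniformly as $N\to\infty$.

For fixed $k$ and $x$, the function
$$
Q(a)=\ell(a)+\bar V_{k+1}\big(x+(g(x)+a)\Delta t\big)/\Delta t
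$$
is $(1-\kappa)$-strongly convex. Its minimizer is $\varphi(F_k^\flat(x))$, where the *greedy output* $F_k^\flat(x)$ is the fixed point of the contraction
$$
z\mapsto-\nabla\bar V_{k+1}\big(x+(g(x)+\varphi(z))\Delta t\big).
$$
We have $|F^\flat_k|\le C/\varepsilon$, and implicit differentiation bounds its $C^\nu$ norm by $N^C$. Interpolating between ticks with smooth bumps and using (2) gives $F^\flat\in\mathbb H$ with $\|F^\flat\|\le N^C$.

Define
$$
e_k(x)=Q(a_k(x))-\min Q,\qquad \mathcal E(F)=\sum_{k<N}\Delta t\,\mathbb E\,e_k(s_k).
$$
Suppressing $k$ and $x$, we have
$$
|G-(F-F^\flat)|\le\kappa|\varphi(F)-\varphi(F^\flat)|,\qquad
\tfrac14|\varphi(F)-\varphi(F^\flat)|^2\le e\le\min\{C/\varepsilon,|F-F^\flat|^2\}. \tag{8}
$$
Consider any other adapted strategy with actions in the range of $\varphi$, states $s'_k$ and cost $J'$. Telescoping $V_k(s'_k)$ gives the performance difference bound
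$$
J(F)-J'\le\sum_{k<N}\Delta t\,\mathbb E\,e_k(s'_k). \tag{9}
$$
It also holds from any later starting time and state.

**Lemma B.1.** For $F\in\mathbb H$ and $R=1+\|F\|$,
$$
\langle\nabla J,F-F^\flat\rangle\ge N^{-C}R^{-1/2}\mathcal E.
$$
Consequently, along (5),
$$
\mathcal E\le N^CR^{3/2}\|\nabla J\|,\qquad \frac d{d\tau}\|F\|^2\le N^C\|\nabla J\|. \tag{10}
$$

*Proof.* Work at one point $(t_k,x)$. The symmetric matrix $D\varphi(F)$ has eigenvalues between $C^{-1}(1+|F|)^{-5/2}$ and $\min\{1,C/(1+|F|)\}$. Let $|\cdot|_*$ be the norm that it defines. Put $z=F-F^\flat$, and let $M=C/\varepsilon\ge1$ bound $|F^\flat|$.

- If $|F|\le2M$, then $|z|_*\ge C^{-1}\varepsilon^{5/4}|z|$ and $|G-z|_*\le\kappa|z|$.
- If $|F|>2M$, then $|z|_*\ge C^{-1}|F|^{-1/4}$ and $|G-z|_*\le C\kappa|F|^{-1/2}$.

In both cases $|G-z|_*\le|z|_*/2$. Using the two upper bounds on $e$ in (8),
$$
G^\top D\varphi(F)z\ge\tfrac12|z|_*^2\ge C^{-1}\varepsilon^{5/2}(1+|F|)^{-1/2}e.
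$$
Now apply (7) and (2). The first bound in (10) follows by Cauchy–Schwarz. The second follows from $-\langle\nabla J,F\rangle\le-\langle\nabla J,F^\flat\rangle$. ∎

## Appendix C. The State Distribution of a Nearly Stationary Policy

Call $x$ *$\beta$-good at tick $k$* if $|F(t_k,x)|\le A$ and $|G_k(x)|\le\beta$. A trajectory is $\beta$-good if all of $s_0,\dots,s_{N-1}$ are.

**Lemma C.1.** For $0<\beta\le1$, the probability that $s_k$ is not $\beta$-good is at most $N^C\beta^{-2}\mathcal E$.

*Proof.* Let $\mathcal E_k(x)=\mathbb E[\sum_{j\ge k}e_j(s_j)\Delta t\mid s_k=x]$, and condition on $s_k=x$. Take $z$ in the direction of $p_k(x)$ with $|z|=\varepsilon\Delta t$. Start a second chain at $s'_{k+1}=s_{k+1}+z$, and give it the same actions and noise as the first. The chains stay within $e^{T\|Dg\|_\infty}|z|$ of each other, so their costs differ by at most $A_0|z|$.

Given the past, $s_j$ and $s'_j$ are periodized Gaussians whose centers differ by $O(\varepsilon\Delta t)$. The logarithm of such a density is $C/(\varepsilon\Delta t)$-Lipschitz, so the two densities have bounded ratio. By (9),
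$$
\bar V_{k+1}(y_k(x)+z)-\bar V_{k+1}(y_k(x))\le A_0|z|+C\mathcal E_k(x).
$$
Taylor's formula and $|F^\flat_k+p_k|\le C\kappa$ now give
$$
|F_k^\flat(x)|\le A_0+C\kappa+C\mathcal E_k(x)/(\varepsilon\Delta t). \tag{11}
$$

Suppose that $\mathcal E_k(x)\le\alpha\beta^2\varepsilon\Delta t$ for a small constant $\alpha$. Then $|F_k^\flat(x)|\le(A_0+A)/2$ and $e_k(x)\le\alpha\beta^2$. By (8), $|a_k(x)-F^\flat_k(x)|\le2\sqrt\alpha\beta$. The action is therefore in the linear range, and (8) gives $|G_k(x)|\le\beta$. Since $\mathbb E\,\mathcal E_k(s_k)\le\mathcal E$, Markov's inequality finishes the proof. ∎

Encode a trajectory by $v\in\mathbb R^{Nd}$ through $s_{k+1}=s_k+g(s_k)\Delta t+\sqrt{\Delta t}\,v_k$. Let $\mathbb P^F$ be the law of $v$ under the policy $F$. In particular, $\mathbb P^0=\mathcal N(0,\varepsilon I)$.

**Lemma C.2 (local Gibbs formula).** For every policy and every $\beta$, there is a centered random variable $Y$ such that, on $\beta$-good trajectories,
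$$
\varepsilon\log\frac{d\mathbb P^F}{d\mathbb P^0}=J(F)-\mathcal C+Y. \tag{12}
$$
For $|\lambda|\le\varepsilon N/(C\log N)$, it satisfies
$$
\mathbb E^Fe^{\lambda Y}\le\exp\Big(C\lambda^2\Big(\varepsilon\beta^2+\frac{\log^2N}{N\varepsilon^2}\Big)\Big). \tag{13}
$$

*Proof.* Given $s_k$, define $r_k$ by
$$
V_{k+1}(s_{k+1})=\bar V_{k+1}(y_k(s_k))+\sqrt{\varepsilon\Delta t}\,p_k(s_k)\cdot\xi_k+r_k.
$$
By Gaussian integration by parts, $r_k$ is the residual after orthogonal projection onto affine functions of $\xi_k$.

By the proof of Lemma A.1, $V_{k+1}$ is within $C\Delta t/\varepsilon$ of a function whose Hessian is at most $C\varepsilon^{-2}\log N$. Therefore $V_{k+1}(s_{k+1})$ is within $C(1+|\xi_k|^2)\log N/(N\varepsilon)$ of an affine function of $\xi_k$. The same bound holds for $|r_k|$, with a larger constant.

Telescope (6) and compare with the Gaussian likelihood ratio. On every trajectory,
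$$
\varepsilon\log\frac{d\mathbb P^F}{d\mathbb P^0}
=J-\mathcal C+\sum_k\big(r_k+\sqrt{\varepsilon\Delta t}\,(a_k+p_k)\cdot\xi_k\big)-\sum_k\big(\ell(a_k)-\tfrac12|a_k|^2\big)\Delta t. \tag{14}
$$
Let $Y=\sum_k\big(r_k+\mathbf 1\{s_k\text{ is }\beta\text{-good}\}\sqrt{\varepsilon\Delta t}\,G_k\cdot\xi_k\big)$. Then (12) follows from (14). Each summand is a conditionally centered subexponential variable plus a Gaussian. Multiplying the conditional moment generating functions gives (13). ∎

When $N=\lceil\varepsilon^{-q}\rceil$ and $\beta=\varepsilon$, taking $\lambda=\pm\delta/(2\varepsilon^2)$ in (13) gives, for fixed $\delta>0$ and small $\varepsilon$,
$$
\mathbb P^F(|Y|>\delta)\le2e^{-\delta^2/(4\varepsilon^2)}. \tag{15}
$$

## Appendix D. Plateaus at Fixed Exploration

In this appendix $N=\lceil\varepsilon^{-q}\rceil$ and $\varepsilon\to0$.

**Proposition D.1.** If $\log(1+\|F_0\|)=o(1/\varepsilon)$, the flow reaches $\mathcal E\le e^{-h/\varepsilon}$ by time $e^{(h+o(1))/\varepsilon}$.

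*Proof.* Fix $\delta>0$. By Lemma A.2(i), there is $t_*>0$ such that the densities of any two policies satisfy
$$
\rho'_k\le e^{\delta/\varepsilon}\rho_k+e^{-h/\varepsilon}\qquad\text{for }0<t_k\le t_*.
$$
Indeed, the first term suffices near $s_0$, and the second suffices elsewhere.

By Lemma A.2(iii), the policies split into a number of classes independent of $\varepsilon$, such that $\rho_k'\le e^{\delta/\varepsilon}\rho_k$ for $t_k\ge t_*$ within each class. For two policies in the same class, (9) gives
$$
J(F)-J(F')\le e^{\delta/\varepsilon}\mathcal E(F)+C\varepsilon^{-1}e^{-h/\varepsilon}.
$$
Since $\delta$ is arbitrary, we obtain, uniformly for $\eta\ge e^{-h/\varepsilon}$,
$$
\operatorname{Leb}\{J(F):\mathcal E(F)\le\eta\}\le\eta\,e^{o(1/\varepsilon)}. \tag{16}
$$

Consider a finite interval $[0,\tau_1]$ on which $\mathcal E>e^{-h/\varepsilon}$, and let $R$ be the maximum of $1+\|F_\tau\|$ on it. Split the interval into the $O(1/\varepsilon)$ dyadic sets $E_\eta=\{\tau:\eta/2<\mathcal E(F_\tau)\le\eta\}$. The cost decreases at rate $\|\nabla J\|^2$. Hence (16) and (10) give
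$$
\int_{E_\eta}\|\nabla J\|^2d\tau\le\eta\,e^{o(1/\varepsilon)},\qquad \|\nabla J\|\ge\eta N^{-C}R^{-3/2}\ \text{ on }E_\eta.
$$
Divide the first bound by the second, and then by its square. Summing over $\eta$ yields
$$
\int_0^{\tau_1}\|\nabla J\|\,d\tau\le R^{3/2}e^{o(1/\varepsilon)},\qquad \tau_1\le R^3e^{(h+o(1))/\varepsilon}.
$$
The first estimate and (10) give $R^2\le R^{3/2}e^{o(1/\varepsilon)}$. Thus $R\le e^{o(1/\varepsilon)}$, and the second estimate proves the claim. ∎

**Proposition D.2.** Suppose that, along a sequence $\varepsilon\to0$, policies satisfy $\mathcal E\le e^{-h/\varepsilon}$ and $J\to J_\infty$. Then $J_\infty\le\Lambda(h_0)$ for every $0<h_0<h$.

*Proof.* By Lemma A.2, after passing to a subsequence, $I_\varepsilon$ converges locally uniformly on $(0,T]\times\mathbb T$ to a continuous function $I\ge0$. With $\varrho=\operatorname{dist}(x,s_0)$,
$$
|I(t,x)-\varrho^2/(2t)|\le C(\varrho+t). \tag{17}
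$$

*Step 1: some path has $S\le J_\infty$ and $I=0$ along it.* Drive the noiseless equation with the realized actions. The resulting paths $\omega^\varepsilon$ are uniformly Lipschitz, and their distance from the chain tends to zero in probability. Since $\ell(a)\ge|a|^2/2$, we have $\mathbb ES(\omega^\varepsilon)\le J+o(1)$.

By lower semicontinuity, any weak limit of their laws has $\mathbb ES\le J_\infty$. Compact sets on which $I>0$ have vanishing probability. So in the limit, $I(t,\omega_t)=0$ almost surely for all rational $t>0$, and hence for all $t>0$.

*Step 2: cheap paths in the visited region are likely.* Let $\omega$ have finite cost, be Lipschitz near $t=0$, and satisfy $\sup_{t>0}I(t,\omega_t)<h$. We claim that
$$
I(t,\omega_t)\le S(\omega)-J_\infty\qquad\text{for all }t>0. \tag{18}
$$
By approximation, we may assume that $\omega$ is Lipschitz. Let $\mathbb Q$ be the law of the trajectory $s_k=\omega_{t_k}+\sqrt\varepsilon B_{t_k}$, where $B$ is a Brownian motion.

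With $\mathbb Q$-probability tending to one, $|s_k-\omega_{t_k}|\le C\sqrt{\varepsilon t_k\log N}$ for every $k$. On this event, $\rho_k(s_k)\ge e^{-h'/\varepsilon}$ for all $k\ge1$ and some fixed $h'<h$. This follows from Lemma A.2(i) at small times, and from $I_\varepsilon\to I$ at the other times.

By Lemma C.1, the states with $\rho_k\ge e^{-h'/\varepsilon}$ that are not $\varepsilon$-good have volume at most $N^Ce^{(h'-h)/\varepsilon}$. The same lemma shows that $s_0$ is good. The marginal densities of $\mathbb Q$ are at most $N^C$, so the trajectory is $\varepsilon$-good with $\mathbb Q$-probability tending to one.

Both laws have bounded drift, so $\mathbb E^F(d\mathbb Q/d\mathbb P^F)^2\le e^{C/\varepsilon}$. By (15) and Cauchy–Schwarz, $Y\to0$ in $\mathbb Q$-probability. Also $\varepsilon\log(d\mathbb Q/d\mathbb P^0)+\mathcal C\to S(\omega)$ in $\mathbb Q$-probability. Formula (12) now gives
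$$
\varepsilon\log(d\mathbb P^F/d\mathbb Q)\to J_\infty-S(\omega)\quad\text{in }\mathbb Q\text{-probability}.
$$
Every fixed tube around $\omega$ thus has $\mathbb P^F$-probability at least $e^{(J_\infty-S(\omega)-o(1))/\varepsilon}$. Shrinking the tube proves (18).

*Step 3: the visited region is a trap.* Choose $h_0<h_1<h$ and a small $t_*>0$. Set
$$
D=\{t<t_*\}\cup\{I<h_1\},\qquad L=J_\infty+h_0.
$$
By Step 1, $\mathcal T$ contains a path of cost at most $J_\infty$.

Given any $\omega\in\mathcal T$, replace its part on $[0,t_*]$ by a shortest segment traversed at constant speed. The length of that part is $O(\sqrt{t_*})$, so the cost increases by at most $O(\sqrt{t_*})$. By (17), $I\le h_1+O(\sqrt{t_*})<h$ along the new path. Applying (18) gives
$$
S(\omega)\ge J_\infty-O(\sqrt{t_*}),\qquad I(t,\omega_t)\le h_0+O(\sqrt{t_*})<h_1\quad\text{for }t\ge t_*.
$$
These bounds are uniform over $\mathcal T$. The second passes to uniform limits, so $\mathcal T$ is closed. We have found a trap of depth at least $h_0$ with floor at least $J_\infty-O(\sqrt{t_*})$. Let $t_*\to0$. ∎

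## Appendix E. Change in Missing Mass over a Cooling Step

Here $\varepsilon$ is the small target variance, $N\ge\varepsilon^{-8}$, and $\sigma\in[\varepsilon,1]$ is the current variance. The lemmas of Appendices A–C apply with $\sigma$ in place of $\varepsilon$.

Let $S_N(v)=|v|^2/2+\mathcal C(v)$ and $S_N^*=\min S_N$. Discretizing an optimal path gives $S_N^*\le S^*+C/N$. Define
$$
Z_\sigma(\mathcal A)=(2\pi\sigma)^{-Nd/2}\int_{\mathcal A}e^{-(S_N-S_N^*)/\sigma}dv,\qquad
W_\sigma(F)=e^{-(J_\sigma(F)-S_N^*)/\sigma},
$$
and write $Z_\sigma$ for the total mass. Since $J_\sigma(F)\ge\sigma\,\mathrm{KL}(\mathbb P^F\|\mathbb P^0)+\mathbb E^F\mathcal C$, the Gibbs variational inequality gives $W_\sigma\le Z_\sigma$. The *missing mass*
$$
\mathcal M_\sigma(F)=Z_\sigma-W_\sigma(F)\ge0
$$
decreases whenever $J_\sigma$ does.

Put $B_k(v)=\sqrt{\Delta t}\sum_{j<k}v_j$ and $[v]=\max_{k\ge1}|B_k(v)|/\sqrt{t_k}$. By Cauchy–Schwarz, $[v]\le|v|$.

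**Lemma E.1.** There is a constant $C_0$ with the following property. For $\sigma/2\le\sigma'\le\sigma$, there is a diffeomorphism $\Gamma$ of $\mathbb R^{Nd}$ such that
$$
Z_{\sigma'}(\Gamma\mathcal A)\le(\sigma/\sigma')^{C_0}Z_\sigma(\mathcal A)\quad\text{for all measurable }\mathcal A, \tag{19}
$$
$$
\operatorname{dist}(s_k(\Gamma v),s_k(v))\le C\sqrt{t_k}\,(1+[v])\log(\sigma/\sigma'). \tag{20}
$$
Moreover, $e^{-C_0/2}\le Z_\sigma\le C\sigma^{-C_0}$.

*Proof.* By Gronwall's inequality, the first variation of $s_k$ in a direction $f$ is at most $|B_k(f)|+C(\sum_j|B_j(f)|^2\Delta t)^{1/2}$. The second variation is at most $C\sum_j|B_j(f)|^2\Delta t$. Hence $|\nabla\mathcal C|\le C$ and $-\Sigma\preceq\nabla^2\mathcal C\preceq\Sigma$, where $\Sigma$ is the constant matrix with
$$
f^\top\Sigma f=C\Big(|B_N(f)|^2+\sum_k|B_k(f)|^2\Delta t\Big).
$$
The form $|B_k(f)|^2$ has trace $d\,t_k$. Thus $\operatorname{tr}\Sigma\le C_0$, independently of $N$.

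Put $M=I+\Sigma$. Since $\nabla^2S_N\preceq M$,
$$
S_N-S_N^*\ge\tfrac12\nabla S_N^\top M^{-1}\nabla S_N.
$$
Let $\Gamma$ be the flow of $\dot v=-\frac12M^{-1}\nabla S_N$ at time $\log(\sigma/\sigma')$. Along this flow, $S_N-S_N^*$ decays at exponential rate at most one. Therefore
$$
(S_N(\Gamma v)-S_N^*)/\sigma'\ge(S_N(v)-S_N^*)/\sigma.
$$
Since $\nabla^2S_N\succeq M-2\Sigma$, the divergence of the vector field is at most $-Nd/2+C_0$. Changing variables proves (19).

Next, $M^{-1}\nabla S_N=v+M^{-1}(\nabla\mathcal C-\Sigma v)$ and $|\Sigma v|\le C[v]$. So $[\dot v]\le C(1+[v])$. Gronwall's inequality, applied to this flow and then to the states, gives (20).

Iterating (19) from $Z_1\le C$ gives the upper bound on $Z_\sigma$. Expanding $S_N$ around its minimizer gives $Z_\sigma\ge(\det M)^{-1/2}\ge e^{-C_0/2}$. ∎

**Proposition E.2.** There are constants $b_1,C_1$ with the following property. Put $\vartheta=\varepsilon^{-C_1}N^{-1}\log^2N$. Suppose that $\varepsilon\le\sigma'\le\sigma\le1$, that $\sigma-\sigma'\le N^{-1/2}$, and that $\mathcal E(F)\le N^{-b_1}$ at variance $\sigma$. Then
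$$
\mathcal M_{\sigma'}(F)\le(\sigma/\sigma')^{C_0}\big(\mathcal M_\sigma(F)+3\vartheta\big).
$$
If $\sigma=1$, then also $\mathcal M_1(F)\le2\vartheta$.

*Pro.* The densities $\rho_k$ and the notion of goodness refer to variance $\sigma$, with $\beta=N^{-1/2}$. Let $\mathcal G$ be the set of good trajectories, and let
$$
\mathcal A=\{v\in\mathcal G:\ [v]\le\log N,\ \rho_k(s_k)\ge N^{-2}\text{ for all }k\ge1\}.
$$
For large $b_1$, Lemma C.1, Gaussian tails and a union bound give $\mathbb P^F(\mathcal A^c)\le C/N$. In the steps below we use $W\le Z\le C\varepsilon^{-C_0}$ to convert relative errors into absolute ones.

*Step 1.* Formula (12), the bound $e^{-x}\ge1-x$ and $\mathbb EY=0$ give
$$
Z_\sigma(\mathcal A)=W_\sigma\,\mathbb E^F[\mathbf 1_{\mathcal A}e^{-Y/\sigma}]
\ge W_\sigma\Big(1-\frac CN-\frac{C\|Y\|_2}{\sigma\sqrt N}\Big).
$$
By (13), $\|Y\|_2\le C\log N/(\varepsilon\sqrt N)$. Therefore
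$$
Z_\sigma(\mathcal A^c)\le\mathcal M_\sigma+\vartheta. \tag{21}
$$

*Step 2.* By (20), $\Gamma$ moves the $k$th state of a trajectory in $\mathcal A$ by at most $C\sqrt{t_k}\log N/(\varepsilon\sqrt N)$. This is within the range of Lemma A.2(ii), so $\rho_k(s_k)\ge N^{-C}$ on $\Gamma\mathcal A$. By Lemma C.1, the states that satisfy this bound but are not good have volume at most $N^{C-b_1}$.

Under the normalized measure $Z_{\sigma'}(\cdot)/Z_{\sigma'}$, each $s_k$ with $k\ge1$ has density at most $N^C$. Indeed, conditionally on all other states, its log-density is $N^C$-Lipschitz. For large $b_1$, we conclude that
$$
Z_{\sigma'}(\mathcal G^c)\le Z_{\sigma'}(\Gamma(\mathcal A^c))+\vartheta. \tag{22}
$$

*Step 3.* By Lemma A.1, a state that is $\beta$-good at variance $\sigma$ is $\beta'$-good at variance $\sigma'$, where $\beta'=C\log N/(\varepsilon^3\sqrt N)$. Apply (12) and (13) at variance $\sigma'$ with $\lambda=-1/\sigma'$. This gives
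$$
Z_{\sigma'}(\mathcal G)\le W_{\sigma'}\exp\big(C\log^2N/(N\varepsilon^7)\big),
$$
and hence
$$
\mathcal M_{\sigma'}\le Z_{\sigma'}(\mathcal G^c)+\vartheta. \tag{23}
$$
Combining (23), (22), (19) and (21) proves the first claim.

At variance one, $\mathcal C$ is bounded and $d\mathbb P^0/d\mathbb P^F$ has bounded second moment. Thus $Z_1(\mathcal G^c)\le C\,\mathbb P^F(\mathcal G^c)^{1/2}\le\vartheta$ for large $b_1$. The second claim follows from (23) with $\sigma'=\sigma=1$. ∎

## Appendix F. Main Results: Assembling the Proofs

**Proof of Theorem 5.1(a).** Fix $h_0<h'<h$. By Proposition D.1, some policy before time $e^{h/\varepsilon}$ has $\mathcal E\le e^{-h'/\varepsilon}$. By Proposition D.2, its cost is at most $\Lambda(h_0)+o(1)$. The cost never increases afterwards. Let $h_0\uparrow h$. ∎

**Proof of Theorem 5.1(b).** We initialize at the optimal policy of a problem that penalizes leaving the trap. Constants may now depend on the trap.

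*Step 1: the penalty.* The union $\mathcal K$ of the graphs of paths in $\mathcal T$ is a compact subset of $D$. Choose $r>0$ with $4r<\operatorname{dist}(\mathcal K,D^c)$, and let $O=\{\operatorname{dist}(\cdot,\mathcal K)\ge r\}$. Take a smooth $\psi\ge0$ that vanishes within distance $2r$ of $\mathcal K$ and equals a large constant beyond distance $3r$. A superscript $\psi$ indicates that $c$ is replaced by $c+\psi$.

Paths with $S\le L$ are equicontinuous. If the constant is large enough, every path that leaves $D$ therefore has $S^\psi>L$. A path that stays in $D$ and meets $O$ is not in $\mathcal T$, so it has $S>L$. Hence
$$
\min S^\psi=m,\qquad S^\psi>L\ \text{ on paths that meet }O.
$$

Backward induction with the greedy construction of Appendix B gives an optimal policy $F^\circ$ for $J^\psi_\varepsilon$. It has $G_k=e_k=0$ and $\|F^\circ\|\le N^{b_0}$ for small $\varepsilon$, since $\psi$ affects only the multiplicative constant in the norm bound.

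Its cost $J^\circ=J^\psi_\varepsilon(F^\circ)$ tends to $m$. For the upper bound, apply the control of a path attaining the floor, which lies in the linear range. For the lower bound, use the comparison with noiseless paths from Step 1 of Proposition D.2.

*Step 2: the policy rarely reaches $O$.* Let $E$ be the event that the chain visits $O$. Let $\pi_k(x)$ be the probability under $F^\circ$ of a visit at or after tick $k$, given $s_k=x$.

In the coupling that proved (11), the penalty vanishes on both chains unless the first chain visits $O$. That coupling therefore gives
$$
|F^\circ(t_k,x)|\le A_0+C\pi_k(x)+o(1).
$$
So $F^\circ$ is bounded, and it is in the linear range wherever $\pi_k(x)\le\theta$, for a fixed small $\theta>0$.

Let $k_*$ be the first tick with $\pi_k(s_k)>\theta$. Then $E\subset\{k_*\le N\}$. The martingale
$$
X=\sum_k\sqrt{\varepsilon\Delta t}\,(a_k-F_k^\circ)\cdot\xi_k
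$$
has no terms before $k_*$, and its conditional variance at that time is $O(\varepsilon)$. For fixed $\delta>0$ and small $\varepsilon$, conditioning at $k_*$ gives
$$
\mathbb P^{F^\circ}(E,\ |X|\le\delta)\ge\tfrac\theta2\,\mathbb P^{F^\circ}(k_*\le N)\ge\tfrac\theta2\,\mathbb P^{F^\circ}(E).
$$
For this policy $p_k=-F_k^\circ$ and $Y=\sum r_k$. Since $\ell(a)\ge|a|^2/2$, (14) and (15) yield
$$
\tfrac\theta2\,\mathbb P^{F^\circ}(E)\le e^{(J^\circ+2\delta)/\varepsilon}\,\mathbb E^0[\mathbf 1_Ee^{-\mathcal C^\psi/\varepsilon}]+2e^{-\delta^2/(4\varepsilon^2)}.
$$

The interpolated uncontrolled chain satisfies a large deviation principle with speed $1/\varepsilon$ and good rate function $\frac12\int|\dot\omega-g(\omega)|^2dt$. This is Schilder's theorem together with the contraction principle, because the Euler maps converge to the solution map along uniformly convergent driving paths. Varadhan's upper bound on the closed set of paths meeting $O$ then bounds the expectation by $e^{-(L-o(1))/\varepsilon}$ (Dembo and Zeitouni, 1998, Chapters 4 and 5). Letting $\delta\to0$,
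$$
\mathbb P^{F^\circ}(E)\le e^{-(L-m-o(1))/\varepsilon}.
$$

*Step 3: the flow stays nearby.* Fix $h<h_1<L-m$. If $\|F-F^\circ\|\le\alpha<1$, the two drifts differ by at most $C\alpha$. Hölder's inequality with exponent $1/\alpha$ for the likelihood ratio gives
$$
\mathbb P^F(E)\le e^{C\alpha/\varepsilon}\,\mathbb P^{F^\circ}(E)^{1-\alpha}\le e^{-h_1/\varepsilon},
$$
once $\alpha$ is a sufficiently small constant. On this ball,
$$
J(F)\ge J^\psi(F)-C\,\mathbb P^F(E)\ge J^\circ-Ce^{-h_1/\varepsilon},
$$
while $J(F^\circ)\le J^\circ$. Start the flow at $F^\circ$. Until it leaves the ball,
$$
\|F_\tau-F^\circ\|^2\le\tau\int_0^\tau\|\nabla J\|^2d\tau'\le C\tau e^{-h_1/\varepsilon}.
$$
It cannot leave by time $e^{h/\varepsilon}$, so its cost at that time tends to $m$. ∎

**Proof of Theorem 5.1(c).** If $h>H_*$, then $\Lambda(h-)=S^*$. Part (a) applies to every sequence of initial policies in the ball, so $\tau_\varepsilon(\delta)\le e^{h/\varepsilon}$ for small $\varepsilon$.

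If $0<h<H_*$, some trap has depth greater than $h$ and floor $m>S^*$. For every $\delta<m-S^*$, part (b) gives $\tau_\varepsilon(\delta)\ge e^{h/\varepsilon}$ for small $\varepsilon$. ∎

**Proof of Theorem 5.2.** Put $\gamma=N^{-q'}$. Costs are bounded, so $\int\|\nabla J\|^2d\tau\le C$ in each stage. The gradient exceeds $\gamma$ until the stage ends. Over all stages, the total time is therefore at most $C\sqrt N/\gamma^2$, and the total path length is at most $C\sqrt N/\gamma$.

By (10), $(1+\|F\|)^2\le CN^{2b}+N^C/\gamma$ throughout. At the end of each stage, (10) then gives
$$
\mathcal E\le N^C\big(N^{3b/2}\gamma+\gamma^{1/4}\big)\le N^{-b_1},
$$
provided that $q'$ is large enough.

Let $\mathcal M_j$ be the missing mass at the end of stage $j$. By Proposition E.2 and descent within each stage,
$$
\mathcal M_0\le2\vartheta,\qquad \varepsilon_{j+1}^{C_0}\mathcal M_{j+1}\le\varepsilon_j^{C_0}\mathcal M_j+3\vartheta.
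$$
Consequently,
$$
\mathcal M_{j_*}\le C\varepsilon^{-C_0-C_1}N^{-1/2}\log^2N.
$$
The constants $C_0$ and $C_1$ do not depend on $q$. Choose $q>\max\{8,2(C_0+C_1)\}$, so that the right side tends to zero. By Lemma E.1, the final policy has $W_\varepsilon\ge e^{-C_0/2}/2$. Hence
$$
J_\varepsilon(F)\le S_N^*+(C_0/2+\log2)\,\varepsilon\le S^*+C\varepsilon.\qquad∎
$$

**Proof of Corollary 5.3.** Let $K_n$ be the tangent kernel at width $n$. The uniform law of large numbers for VC-subgraph classes gives $\mathbb E\|K_n-K\|_\infty\le Cn^{-1/2}$. At a polynomial width, $\|K_n-K\|_\infty\le\gamma^2$ with probability at least $1-\varepsilon/2$.

In (3) for $F^\flat$, replace $K$ by $K_n$. The result is an output of the finite network with norm at most $N^C$, uniformly within $N^C\gamma^2$ of $F^\flat$. The integrand $D\varphi(F)G$ in (7) is at most $C/\varepsilon$. So the proof of Lemma B.1 gives, in the norm of the finite network,
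$$
\mathcal E\le N^CR^{3/2}(\|\nabla J\|+\gamma^2),\qquad -\langle\nabla J,F\rangle\le N^C(\|\nabla J\|+\gamma^2).
$$

Take a step size $\eta=N^{-C}$ that is small relative to the inverse Lipschitz constant of $\nabla J$. End a stage when the estimated gradient has norm at most $\gamma$.

Suppose that each estimate is accurate to $\gamma^2$. Every step then has $\|\nabla J\|\ge\gamma/2$ and decreases $J$ by at least $\eta\|\nabla J\|^2/2$. There are at most $C\sqrt N/(\eta\gamma^2)$ steps, and $\sum\eta\|\nabla J\|\le C\sqrt N/\gamma$.

Let $R$ be the largest value of $1+\|F\|$. Summing the increments of $\|F\|^2$ gives $R^2\le N^C(\gamma^{-1}+R)$. Thus every stage ends with $\mathcal E\le N^{-b_1}$ when $q'$ is large, and the missing-mass recursion applies unchanged.

Finally, (4) has second moment at most $N^C$. By Chebyshev's inequality and a union bound over the polynomially many steps, polynomial batches achieve the required accuracy throughout with probability at least $1-\varepsilon/2$. ∎
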